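# How many faces can be certified? Confidence bounds for performance extrapolation up to the square of the pilot size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recognition system is tested on $k$ randomly sampled classes and then deployed on $K\gg k$. Can so small a pilot confirm a forecast of its accuracy? We study separable classifiers and require confidence bounds that are valid for every population and every forecast. Lower bounds refer to the system after a screening step, which refuses a few classes and counts them as errors.

Given an exact but untrusted forecast of the *conditional accuracy* function, our lower bound reaches the true accuracy for every population whenever $K=o(k^2)$. No system can be certified when $K\gg k^2$. For $k^{4/3}\le K\le k^2$, the optimal worst-case error has order $\sqrt K/k$. Upper bounds stop earlier: for systems without hubs and $k^{4/3}\le K\le k^{3/2}$, the corresponding order is $K/k^{3/2}$.

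These are the first two of infinitely many thresholds. Suppose $k^{1+1/(m+1)}\ll K\ll k^{1+1/m}$ and the forecast only sorts queries into finitely many grades. Under moment and no-hub conditions, we find both endpoints of the asymptotically best confidence interval. They are the extreme accuracies compatible with $m$ moments in each grade.

## 1 Introduction

An agency wants to use a face recognition system on a million people, and has a trustworthy test set of twenty thousand. The vendor says the system will be accurate at full scale. That claim may rest on a model, on private data, or on nothing. The agency needs to know how much of it the test set can confirm.

Zheng, Achanta and Benjamini (2016) introduced the framework for such questions. The classes, or *species*, are sampled independently from a population. For a separable classifier, they showed that the expected accuracy $p_K$ on $K$ species is the $(K-1)$th moment of a conditional accuracy distribution. Extrapolation then amounts to estimating a moment of order far greater than the number $k$ of observed species. Any method that does so at long range relies on a model of the tail.

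We treat the output of such a model as a forecast to be checked. Our bounds are valid however wrong the forecast is, and its quality affects only their tightness. There are three main results.

1. **Lower bounds reach $k^2$** (Theorems 4.1 and 4.3). With an exact forecast, a pilot of order $\sqrt K$ species certifies the accuracy on $K$ species to any fixed precision. This holds for every population and scoring rule, after an explicit screening step. No system can be certified at a fixed positive accuracy from a pilot of smaller order.
2. **Upper bounds reach $k^{3/2}$** (Theorem 4.4). With an exact forecast, order $K^{2/3}$ species suffice if there are no *hubs*, meaning species that attract many other species' queries. For some such systems this many are necessary, even if the whole population is correctly described to the auditor.
3. **There is a threshold at every $K=k^{1+1/m}$** (Theorem 4.5). Between consecutive thresholds the pilot determines a fixed number of moments. For finitely graded forecasts, under moment and no-hub conditions, the best interval is the range that these moments allow. This includes the case of no forecast.

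The pilot contains about $k^2$ comparisons, but they can be strongly dependent, since one species may cause all the errors. Our main tool is a *first-hit* reduction (Theorem 3.1). It turns the comparisons into multinomial counts with no assumption on the population, and it also produces the screening rule.

### 1.1 Earlier work

Extrapolation methods include kernel smoothing (Kay et al. 2008), moment and information estimates (Zheng et al. 2016), basis regression (Zheng et al. 2018), and neural prediction of the conditional accuracy (Slavutsky and Benjamini 2021). They give point predictions, without distribution-free confidence bounds for $K\gg k$. For one-to-one verification, Khazem (2026) shows that hubs limit calibrated thresholds, and obtains marginal false-accept control at resolution $k^{-2}$ by a conformal method. We bound identification accuracy, with high probability over the pilot.

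Species discovery is a special case of the recognition model. There, uniformly accurate prediction ends at $K\asymp k\log k$ (Orlitsky et al. 2016; see also Polyanskiy and Wu 2019, Eriksson 2026). At polynomial range one must therefore separate validity from tightness. Moment bounds for species go back to Harris (1959), and their extremal theory is classical (Karlin and Studden 1966).

For discrete distributions, Chiesa and Gur (2018) and Herman and Rothblum (2022) showed that an untrusted prover can reduce sample sizes to a square root. Collision thresholds like ours appear in Raskhodnikova et al. (2009) and Batu and Canonne (2017). Those results concern independent draws of symbols, whereas confusion between species is an arbitrary directed relation. Item 2 shows that the square-root law can then fail for two-sided verification.

We borrow several devices. Charging an element to the first set that contains it is from Karp and Luby (1983). The martingale step is an online-to-batch argument (Cesa-Bianchi et al. 2004). Theorem 4.3 adapts the birthday argument of McAllester and Stratos (2020) and the perturbation of Paninski (2008). The quadratic statistic in Theorem 4.4 is of the kind used in identity testing (Acharya et al. 2015).

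## 2 The recognition problem

Each species independently contributes a pair $Z=(T,Y)$ with law $P$ on a standard Borel space. The *template* $T$ holds everything the system stores about the species, such as its training measurements. The vector $Y$ is a test measurement. We call $z=(t,y)$ a *query* when $y$ is to be classified and $t$ is the correct answer.

The classifier returns the template with the highest score $s(t,y)$. We use *separable* in this exact sense, and call $(P,s)$ a *system*. Ties count as errors. Scores may be lexicographically ordered pairs, so ties can also be broken by a random number stored in the template.

For $z=(t,y)$ and an independent template $T'$, define
$$A(z,t')=I\{s(t',y)\ge s(t,y)\},\qquad D(z)=\mathbf E A(z,T').$$
We say that $t'$ *beats* $z$ if $A(z,t')=1$. The conditional accuracy is $1-D$, and the moment formula of Zheng et al. reads
$$p_K=\mathbf E\,\varphi(D(Z)),\qquad \varphi(d)=(1-d)^{K-1}.$$
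The expected number of rivals beating $z$ is $\lambda(z)=(K-1)D(z)$. We will use the elementary bound
$$0\le e^{-(K-1)d}-\varphi(d)\le 1/(K-1).\tag{1}$$

Let $p_K^*$ be the best accuracy of any classifier, separable or not, that sees the $K$ templates and the measurement. Call $s$ *optimal* if $Y$ has conditional densities $p(y|t)$, the score $s(T,y)$ has no atoms for each $y$, and $s(t',y)\ge s(t,y)$ implies $p(y|t')\ge p(y|t)$. In that case $p_K=p_K^*$.

### 2.1 Screening

Suppose some template beats every query, and add it to the population with probability $\beta$, where $1/K\ll\beta\ll1/k$. The pilot almost never contains it, yet $p_K\le(1-\beta)^{K-1}\to0$. A general lower bound must therefore allow rare templates to be refused.

A *screening rule* $w$ enrolls template $t$ with probability $w(t)$. Refused species count as errors. With $D_w(z)=\mathbf E[w(T')A(z,T')]$, the accuracy and refusal rate are
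$$p_K(w)=\mathbf E[w(T)\varphi(D_w(Z))],\qquad \rho(w)=1-\mathbf E w(T).$$
Put $p_K^\delta=\sup\{p_K(w):\rho(w)\le\delta\}$. Then $p_K\le p_K^\delta\le p_K^*$. For optimal rules all three agree, so our lower bounds also apply to the unscreened system.

## 3 Certified extrapolation

### 3.1 Problem formulation

The auditor knows $s$ and observes the pilot $Z_1,\dots,Z_k$. The auditor also receives a *forecast*, which is a function of $z$ chosen independently of the pilot. In Sections 4.1 and 4.2 it is a guess $\hat D(z)\in[0,1]$ for $D(z)$, and it is *exact* if $\hat D=D$. In Section 4.3 it is a grade.

Fix $\alpha\in(0,1/2)$ and a refusal tolerance $\delta$. Possibly randomized statistics $L$ and $U$ are *honest* if, for every population and forecast,
$$\Pr[L\le p_K^\delta]\ge1-\alpha,\qquad \Pr[U\ge p_K]\ge1-\alpha .$$

Throughout, $8\le k\le K$. Constants $C$ may change from line to line. They depend only on $\alpha$, and in Section 4.3 also on $m$ and the number of grades.

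### 3.2 First hits

Use $Z_1,\dots,Z_n$ as queries. Choose a function $\theta(z)\in[0,1]$ and write $\theta_i=\theta(Z_i)$. Pass a template along the queries in order. Whenever it beats $Z_i$, stop it there with probability $\theta_i$. It survives the first $i$ queries with probability
$$w_i(t)=\prod_{j\le i}\bigl(1-\theta_jA(Z_j,t)\bigr).$$
Our screening rule is $\hat w=w_n$, which enrolls the templates that are never stopped. Define
$$d_i=D_{w_{i-1}}(Z_i)\le D(Z_i),\qquad q_i=\theta_id_i,\qquad F=\frac1n\sum_{i=1}^n\varphi(d_i).$$

**Theorem 3.1.** *Given the queries, a fresh template is stopped at $i$ with probability $q_i$, and $\rho(\hat w)=\sum_iq_i$. For every system and $\ell>0$, each of the following holds with probability at least $1-e^{-\ell}$:*
$$p_K\le F+\sqrt{\ell/(2n)},\qquad p_K(\hat w)\ge F-\rho(\hat w)-\sqrt{\ell/(2n)}.$$

**Proof.** The stopping probability is $\mathbf E_{T'}[w_{i-1}(T')\theta_iA(Z_i,T')]=q_i$. Summing over $i$ gives the refusal rate.

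Let $H(w)=\mathbf E\varphi(D_w(Z))$, which decreases as $w$ increases. Since $1\ge w_{i-1}\ge\hat w$,
$$p_K=H(1)\le H(w_{i-1})\le H(\hat w)\le p_K(\hat w)+\rho(\hat w).$$
Moreover, $\varphi(d_i)\in[0,1]$ has conditional mean $H(w_{i-1})$ given $Z_1,\dots,Z_{i-1}$. The Azuma–Hoeffding inequality gives both claims. □

It remains to bound $F$, using the other pilot templates as independent draws from the stopping distribution. Write $r=n/(K-1)$ and $x_i=(K-1)q_i$.

Sections 4.2 and 4.3 use the following *Poisson design*. Take $n=\lfloor k/3\rfloor$ and pass a $\mathrm{Poisson}(n)$ number of the other templates. If this number exceeds $2n$, which has probability at most $1/n$, report $[L,U]=[0,1]$. This cannot harm honesty, so we compute as though the supply were unlimited.

Given the queries, the numbers $N_i$ stopped at $i$ are then independent $\mathrm{Poisson}(rx_i)$ variables. The statistics $\hat x_{ij}=r^{-j}N_i(N_i-1)\cdots(N_i-j+1)$ have conditional moments
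$$\mathbf E\hat x_{ij}=x_i^j,\qquad \operatorname{Var}\hat x_{ij}=\sum_{l=1}^j\binom jl^2l!\,x_i^{2j-l}r^{-l}.\tag{2}$$

### 3.3 Hubs

The quantities $d_i$ and $D(Z_i)$ differ only through templates that beat several queries. To measure this effect, let $h(t)=\mathbf E[\theta(Z)A(Z,t)]$, and let $h^*$ be the essential supremum of $h(T)$.

**Lemma 3.2.** *(a) $\mathbf E[\theta_i\lambda(Z_i)-x_i]\le nh^*\,\mathbf E[\theta(Z)\lambda(Z)]$.*

*(b) If $s$ is optimal and $\theta=\vartheta(D)$, then $h^*\le\int_0^1\vartheta(d)\,\mathrm dd$.*

**Proof.** (a) By independence, the left side equals $(K-1)\mathbf E[h(T)(1-(1-h(T))^{i-1})]$. This is at most $nh^*(K-1)\mathbf Eh(T)$, and $\mathbf Eh(T)=\mathbf E[\theta D]$.

(b) For fixed $y$, the variable $D(T,y)$ is uniform on $[0,1]$. If $t$ beats $(T,y)$, then $p(y|T)\le p(y|t)$. Hence
$$h(t)=\int\mathbf E_T\bigl[p(y|T)\,\vartheta(D(T,y))\,A((T,y),t)\bigr]dy\le\int p(y|t)\,dy\int_0^1\vartheta .\qquad\square$$

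### 3.4 Populations that are hard to distinguish

Our impossibility results must hold for an auditor who sees the raw data and knows the scoring rule. The following construction hides everything except Poisson counts.

Let $\nu$ be a law of $(g,x)$ on $\{1,\dots,J\}\times[0,\infty)$, and put $\beta_x=1-e^{-x/(K-1)}$. Let $S\subset\{1,\dots,\Omega\}$ have size $M$. To sample the population $P(\nu,S)$, draw $(g,x)\sim\nu$ and, independently, $T$ uniform on $S$. Let $Y=(g,y_1,\dots,y_\Omega)$, where $y_T=1/2$ and the other coordinates are conditionally independent:
$$y_t\sim\mathrm{Bernoulli}(\beta_x)\ \ (t\in S),\qquad y_t\sim\mathrm{Bernoulli}(\beta_1)\ \ (t\notin S).$$
The score is $s(t,Y)=y_t$, whatever $\nu$ and $S$ are.

Let $\mathrm{Mix}(\nu)$ be the law of the pilot when $S$ is first chosen uniformly at random. Let $\Pi(\nu)$ be the law of $(g,R)$, where $(g,x)\sim\nu$ and $R\sim\mathrm{Poisson}(x(k-1)/(K-1))$.

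**Lemma 3.3.** *Fix $k$, $K$ and $\delta$.*

*(a) Under $P(\nu,S)$, we have $h^*\le1/M+\int x\,d\nu/(K-1)$ for every $\theta$. As $M\to\infty$, uniformly in $\Omega$ and $S$, the pair $(g,D(Z))$ converges in law to $(g,\beta_x)$, and*
$$p_K\to\int e^{-x}d\nu,\qquad \limsup p_K^\delta\le\int\varphi((1-\delta)\beta_x)\,d\nu .$$

*(b) For any $\nu$ and $\nu'$,*
$$\limsup_{\Omega\to\infty}\mathrm{TV}(\mathrm{Mix}(\nu),\mathrm{Mix}(\nu'))\le\mathrm{TV}(\Pi(\nu)^{\otimes k},\Pi(\nu')^{\otimes k})+k^2/M.$$

**Proof.** (a) A template $t\in S$ beats $Z$ exactly when $t=T$ or $y_t=1$. This gives the bound on $h^*$. The law of large numbers gives the limit of $D$, and $\varphi(\beta_x)=e^{-x}$.

If $\rho(w)\le\delta$, then $D_w(Z)\ge M^{-1}\sum_{t\in S\setminus\{T\}}w(t)y_t$. Given $(x,T)$, the right side has mean at least $(1-\delta-1/M)\beta_x$ and variance at most $1/M$. Since $\varphi$ is decreasing and $K$-Lipschitz,
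$$p_K(w)\le\int\varphi((1-\delta)\beta_x)\,d\nu+2K/\sqrt M .$$

(b) The pilot templates have the same law under both mixtures, and they are distinct except with probability at most $k^2/M$. Condition on distinct templates and view the coordinates $y_t$ of the measurements as a $k\times\Omega$ array.

Consider the columns not indexed by a pilot template. They consist of $M-k$ columns from $S$, in uniformly random positions, among independent columns with law $B=\mathrm{Bernoulli}(\beta_1)^{\otimes k}$.

Insert a fixed column $v$ at a uniform position among $N-1$ independent $B$-columns. The likelihood ratio against $B^{\otimes N}$ is $\#\{\text{columns equal to }v\}/(NB(v))$, which tends to $1$ in $L^1$ as $N\to\infty$. Applying this $M-k$ times shows that these columns approach independent $B$-noise in total variation, whatever values were inserted.

What remains is $k$ independent rows, each holding a grade and $k-1$ bits. A row can be generated from $(g,R)\sim\Pi(\nu)$ by throwing $R$ balls uniformly into $k-1$ cells and recording which are occupied. This operation does not increase total variation. □

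## 4 Nonparametric confidence bounds

We first treat lower and upper bounds from a numerical forecast, and then intervals from a graded forecast. In Sections 4.1 and 4.2, let $\ell=\log(2/\alpha)$.

### 4.1 Lower bounds up to $k^2$

Take the tangent to $\varphi$ at the forecast. With
$$\theta=(1-\hat D)^{K-2},\qquad a=\varphi(\hat D)+(K-1)\theta\hat D,$$
convexity gives
$$\varphi(d)\ge a-(K-1)\theta d\qquad(0\le d\le1).\tag{3}$$
Here $a=\Pr[\mathrm{Binomial}(K-1,\hat D)\le1]\le1$. Let $\Delta(z)\ge0$ be the gap in (3) at $d=D(z)$. It vanishes when the forecast is exact. Bars will denote averages over the $n$ queries.

Take $n=\lfloor\frac12\min(k,Kk^{-1/3})\rfloor$. Pass all the other $n'=k-n$ templates, and let $\hat\rho$ be the fraction stopped. Define
$$\rho^+=\Bigl(\sqrt{\hat\rho}+\sqrt{\ell/n'}\Bigr)^2,\qquad L=\bar a-\Bigl(1+\frac1r\Bigr)\rho^+-\sqrt{\frac{\ell}{2n}} .$$

**Theorem 4.1.** *Let $K\le k^2$ and $\varepsilon=\max(\sqrt K/k,\,k^{-1/3})$. For every system and forecast, each of the following holds with probability at least $1-\alpha$.*

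*(a) $p_K(\hat w)\ge L$ and $\rho(\hat w)\le\rho^+$.*

*(b) $L\ge p_K-3\bar\Delta-C\varepsilon$ and $\rho^+\le C(1+\bar\Delta)\min(k/K,\,k^{-1/3})$.*

*In particular, $L\cdot I\{\rho^+\le\delta\}$ is honest.*

**Proof.** Write $\rho=\rho(\hat w)$. Given the queries, $n'\hat\rho$ is $\mathrm{Binomial}(n',\rho)$. The Kullback–Leibler divergence between Bernoulli laws with means $u$ and $v$ is at least $(\sqrt u-\sqrt v)^2$. So by Chernoff's bound, $\sqrt{\hat\rho}-\sqrt\rho$ exceeds $\sqrt{\ell/n'}$ in a given direction with probability at most $\alpha/2$.

(a) With probability at least $1-\alpha/2$, we have $\rho\le\rho^+$. By (3), $F\ge\bar a-\rho/r$. Now apply the second inequality of Theorem 3.1.

(b) Since $q_i\le\theta_iD(Z_i)$,
$$\rho/r\le\bar a-\overline{\varphi(D)}+\bar\Delta\le1+\bar\Delta.\tag{4}$$
With probability at least $1-\alpha$, both
$$\overline{\varphi(D)}\ge p_K-\sqrt{\ell/(2n)}\qquad\text{and}\qquad\sqrt{\rho^+}\le\sqrt\rho+2\sqrt{\ell/n'}.$$
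Put $\eta=\ell/(rn')$. The choice of $n$ gives $\eta\le8\ell\varepsilon^2$, $1/n\le4\varepsilon^2$ and $r\le\min(k/K,k^{-1/3})\le1/2$. Therefore
$$\frac{\rho^+}r\le\frac\rho r+4\sqrt{\eta(1+\bar\Delta)}+4\eta\le\frac\rho r+\bar\Delta+4\sqrt\eta+8\eta\le\frac\rho r+\bar\Delta+C\varepsilon.$$
By (4), $\rho^+\le r(1+2\bar\Delta+C\varepsilon)$. This proves the claim about $\rho^+$, and shows that $\rho^+\le\bar\Delta+C\varepsilon$. Substituting these bounds and (4) into the definition of $L$ completes the proof. □

With an exact forecast, the certificate thus reaches $p_K$ whenever $K=o(k^2)$, and only $O(k)$ of the $K$ species are refused on average.

For the agency of Section 1, take $k=20{,}000$, $K=10^6$, $\alpha=0.05$ and $\hat D\equiv0$. If no template is stopped, the certificate gives accuracy at least $0.949$, with fewer than $0.04\%$ of species refused.

The proof of (b) used $D$ only as an upper bound in $q_i\le\theta_iD(Z_i)$. So any *conservative* forecast $\hat D\ge D$ gives $L\ge\mathbf E\varphi(\hat D)-C\varepsilon$ with probability at least $1-\alpha$. If the score is the likelihood ratio $p(y|t)/p(y)$, Markov's inequality shows that $\hat D=\min(1,1/s)$ is conservative.

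Sometimes no outside forecast is needed. Call a system *homogeneous* if the impostor score $s(T',Y)$ is independent of $T'$, and separately of $Y$. An example is cosine similarity for centered isotropic Gaussian species with isotropic Gaussian noise, in any dimension.

**Corollary 4.2.** *Take $k$ further species. Let $\hat D(t,y)$ be the fraction of their scores $s(T_j,Y_i)$, $i<j$, that are at least $s(t,y)$. Then Theorem 4.1(a) holds for every system. If the system is homogeneous, $L\ge p_K-C\varepsilon$ with probability at least $1-2\alpha$.*

**Proof.** The forecast is independent of the pilot, which gives the first claim.

Under homogeneity, $D(z)$ is the tail probability of the impostor law at $s(z)$. Two of the pooled scores share at most one species. Given that species, they are independent with the impostor law. Hence $\hat D(z)$ has mean $D(z)$ and variance at most $D(z)/\binom k2$.

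If $D=0$, then $\Delta=0$ almost surely. Otherwise $\Delta\le2K(\hat D-D)^2/D$. When $\hat D\ge D/2$, this follows from $\varphi''\le K^2e^{-(K-3)D/2}\le2K/D$ on $[D/2,1]$. When $\hat D<D/2$, it follows from $\Delta\le K(D-\hat D)$.

Thus $\mathbf E\bar\Delta\le5K/k^2\le5\varepsilon^2$. Apply Markov's inequality and Theorem 4.1(b). □

The next theorem shows that the range cannot be extended for any system, and that the rate is optimal for $K\ge k^{4/3}$. It applies even if the auditor may replace the classifier by any other.

**Theorem 4.3.** *Fix any forecast, and suppose that $\Pr[L\le p_K^*]\ge1-\alpha$ for every population.*

*(a) For every system and positive integer $M$, $\Pr[L>M/K]\le\alpha+k^2/(2M)$.*

*(b) For $K\le k^2$, there is a system with an optimal scoring rule on which every such $L$ satisfies*
$$\Pr\bigl[L>p_K-\sqrt K/(44k)\bigr]\le\alpha+1/4.$$

**Proof.** (a) Draw a list of $M$ independent templates. Form the population that picks uniformly from the list and keeps the law of $Y$ given $T$. Species with equal templates have the same measurement law, so this population has $p_K^*\le M/K$. Averaged over the list, its pilot has law $P^{\otimes k}$ unless an index is picked twice. That has probability at most $k^2/(2M)$.

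(b) Give each species a type $V\in\{1,\dots,2K\}$ with law $\pi$. Let $Y=V$, and let $T$ consist of $V$ and a uniform tie-breaker. Scoring by equality of types and then by the tie-breaker is optimal, and
$$p_K=p_K^*=\frac1K\sum_v\bigl(1-(1-\pi_v)^K\bigr).$$
The claimed system has uniform $\pi$. For independent uniform signs $\sigma_1,\dots,\sigma_K$, perturb the $j$th pair of probabilities to $(1\pm\gamma\sigma_j)/(2K)$, where $\gamma^2=\sqrt K/(2k)$.

The second derivative of $(1-u)^K$ is at least $K(K-1)/e$ on $[0,1/K]$. So every perturbation lowers $p_K^*$ by at least $\gamma^2/(8e)>\sqrt K/(44k)$.

With $\sigma'$ an independent copy of $\sigma$, the divergence of the mixed pilot law from the uniform one satisfies
$$1+\chi^2=\mathbf E\Bigl(1+\frac{\gamma^2}K\sum_j\sigma_j\sigma_j'\Bigr)^k\le\exp\Bigl(\frac{k^2\gamma^4}{2K}\Bigr)=e^{1/8}.$$
Hence the total variation is at most $\frac12\sqrt{e^{1/8}-1}<1/5$, and the claim follows. □

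### 4.2 Upper bounds up to $k^{3/2}$

Suppose a forecast predicts the total number of confusions correctly. The true accuracy can still be much higher than predicted, if a few queries account for all the confusions. To exclude this, the auditor must count queries that are beaten twice.

**Theorem 4.4.** *Let $K\le k^{3/2}$. Put $\hat\lambda=(K-1)\hat D$ and $\theta=1/\max(1,\hat\lambda)$.*

*(a) There is an honest $U$ such that, whenever the forecast is exact, with probability at least $1-\alpha$,*
$$U\le p_K+C\bigl(K/k^{3/2}+kh^*\bigr).$$
*For optimal scoring rules and $K\ge k^{4/3}$, the term $kh^*$ can be dropped.*

*(b) There is a system with $h^*\le2/K$ on which every honest $U$, even one given the exact forecast and designed for this system, satisfies*
$$\Pr\bigl[U<p_K+K/(11k^{3/2})\bigr]\le\alpha+1/4.$$

**Proof.** (a) Use the Poisson design. Write
$$\tau_i=1/\theta_i,\qquad v_i=\min(1,\hat\lambda_i),\qquad b_i=\tau_ie^{-\hat\lambda_i}\le1,\qquad \xi_i=x_i-v_i,$$
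so that $\tau_iv_i=\hat\lambda_i$. We claim that
$$\varphi(d_i)\le e^{-\tau_ix_i}\le e^{-\hat\lambda_i}-b_i\xi_i+\xi_i^2.\tag{5}$$
The first inequality is (1). If $\tau_i=1$, the second is Taylor's theorem. Otherwise $v_i=1$ and $-\xi_i\le1$. Since $(e^u-1-u)/u^2$ is increasing, the Taylor remainder satisfies
$$e^{-\tau_i}(e^{-\tau_i\xi_i}-1+\tau_i\xi_i)\le\xi_i^2e^{-\tau_i}(e^{\tau_i}-1-\tau_i)\le\xi_i^2 .$$

Define
$$W_i=e^{-\hat\lambda_i}-b_i(\hat x_{i1}-v_i)+2(\hat x_{i2}-2v_i\hat x_{i1}+v_i^2).$$
Put $Q=\overline{\xi^2}$ and $\epsilon=(nr^2)^{-1/2}\le8K/k^{3/2}\le8$. Condition on the queries. By (5), $\mathbf E\bar W\ge F+Q$.

The variables $\hat x_{i1}$ and $\hat x_{i2}-2x_i\hat x_{i1}$ are uncorrelated, with variances $x_i/r$ and $2x_i^2/r^2$. Thus
$$\operatorname{Var}W_i=(4\xi_i-b_i)^2x_i/r+8x_i^2/r^2 .$$
Use $x_i\le1+|\xi_i|$, $r\le1$ and $\sum|\xi_i|^3\le(nQ)^{3/2}$, followed by Young's inequality. For some $C_1=C_1(\alpha)$,
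$$\operatorname{Var}\bar W\le C(\epsilon^2+\epsilon^2Q+\epsilon Q^{3/2})\le\tfrac\alpha2(Q+C_1\epsilon)^2 .$$
So $|\bar W-\mathbf E\bar W|\le Q+C_1\epsilon$ with probability at least $1-\alpha/2$. By Theorem 3.1,
$$U=\min\bigl(1,\ \bar W+C_1\epsilon+\sqrt{\ell/(2n)}\bigr)$$
is honest.

Now let the forecast be exact. Then $x_i\le v_i=\theta_i\lambda(Z_i)\le1$, so $Q\le\overline{|\xi|}$. Since $n^{-1/2}\le\epsilon$, on the same event
$$U\le\overline{e^{-\lambda}}+4\overline{|\xi|}+C\epsilon .$$
Lemma 3.2(a) gives $\mathbf E\overline{|\xi|}\le nh^*$. By Markov's inequality, $\overline{|\xi|}\le Ckh^*$ except with probability $\alpha/6$. By Hoeffding's inequality and (1), $\overline{e^{-\lambda}}\le p_K+C\epsilon$ except with probability $\alpha/6$.

The templates run out with probability at most $1/n\le\epsilon^2$. We may assume this is at most $\alpha/6$, since otherwise $U\le1\le C\epsilon$. This proves the bound.

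For optimal rules, Lemma 3.2(b) gives $h^*\le(1+\log K)/(K-1)$. Then $kh^*\le CK/k^{3/2}$ when $K\ge k^{4/3}$.

(b) Use Section 3.4 with one grade. Let $\nu$ be the point mass at $1$, and let $\nu'$ be uniform on $\{1-\gamma,1+\gamma\}$, where $\gamma^2=K/(2k^{3/2})$. The claimed system is $P_0=P(\nu,\{1,\dots,\Omega\})$.

Under $\nu$, the law of $Y$ given $T$ does not depend on $S$. So $P_0^{\otimes k}$ and $\mathrm{Mix}(\nu)$ agree conditionally on distinct templates, and their distance is at most $k^2/M$.

With $r'=(k-1)/(K-1)\le k/K$, a Poisson calculation gives
$$1+\chi^2\bigl(\Pi(\nu')^{\otimes k}\,\|\,\Pi(\nu)^{\otimes k}\bigr)=\cosh(r'\gamma^2)^k\le e^{1/8}.$$
Also,
$$\int e^{-x}d\nu'-\int e^{-x}d\nu=e^{-1}(\cosh\gamma-1)>K/(11k^{3/2}).$$

Choose $M$ large and then $\Omega$ large. By Lemma 3.3, $P_0$ has $h^*\le2/K$, and $\mathrm{TV}(P_0^{\otimes k},\mathrm{Mix}(\nu'))\le1/4$. Moreover, the accuracy of every $P(\nu',S)$ exceeds that of $P_0$ by more than $K/(11k^{3/2})$. Apply honesty to these populations, holding the forecast fixed at the exact one for $P_0$. □

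### 4.3 The best interval between thresholds

Now let the forecast be a grade $G(z)\in\{1,\dots,J\}$, with $J$ fixed. It could be a rounded prediction or a measure of image quality. The case $J=1$ means that there is no forecast. Fix $m\ge1$, and let $k\to\infty$ with
$$k^{1+1/(m+1)}\ll K\ll k^{1+1/m},\qquad k/K\ll\delta\ll1.\tag{6}$$

For a law $\nu$ on $\{1,\dots,J\}\times[0,\infty)$, let $\nu_g$ be its restriction to grade $g$, and put $c_{gj}(\nu)=\int x^jd\nu_g$. Define $L_m(\nu)$ and $U_m(\nu)$ as the infimum and supremum of
$$\Bigl\{\int e^{-x}d\nu' \;:\; c_{gj}(\nu')=c_{gj}(\nu)\ \text{ for all }g\text{ and }0\le j\le m\Bigr\}.$$

Suppose $\int x^{m+1}d\nu<\infty$. A sequence of graded systems has *profile* $\nu$ if:

- $(G(Z),\lambda(Z))$ converges in law to $\nu$;
- $\mathbf E\lambda(Z)^{m+1}$ is bounded;
- $kh^*\to0$, where $\theta\equiv1$.

Along such a sequence, $p_K\to\int e^{-x}d\nu$.

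**Theorem 4.5.** *Assume (6).*

*(a) There are honest $L$ and $U$, not depending on $\nu$, such that along every sequence with profile $\nu$,*
$$L\ge L_m(\nu)-o_P(1),\qquad U\le U_m(\nu)+o_P(1).$$

*(b) Neither endpoint can be improved for any $\nu$. For any honest $L$ and any $\zeta>0$, some sequence with profile $\nu$ has*
$$\limsup\Pr[L>L_m(\nu)+\zeta]\le\alpha.$$
*The same holds for any honest $U$ and the event $U<U_m(\nu)-\zeta$.*

**Proof.** *Step 1: a confidence set for the moments.* Use the Poisson design with $\theta\equiv1$. Let $\tilde\nu$ be the empirical law of the pairs $(G(Z_i),x_i)$. Define
$$\hat c_{gj}=\frac1n\sum_iI\{G(Z_i)=g\}\hat x_{ij},\qquad \mu=1+\sum_gc_{gm}(\tilde\nu),\qquad \hat\mu=1+\sum_g\hat c_{gm}.$$
Put $\eta=(nr^m)^{-1/(4m)}$. This tends to zero by (6), and we may suppose $\eta\le1$.

For $1\le l\le j\le m$,
$$\sum_ix_i^{2j-l}\le\sum_i\max(1,x_i)^{2m-l}\le\Bigl(\sum_i\max(1,x_i)^m\Bigr)^{2-l/m}\le(n\mu)^{2-l/m}.$$
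By (2), the conditional variance of $\hat c_{gj}$ is therefore at most
$$C\mu^2\sum_{l=1}^m(nr^m)^{-l/m}\le C\mu^2\eta^4 .$$
Hence, with probability at least $1-C\eta^2$, all the errors $|\hat c_{gj}-c_{gj}(\tilde\nu)|$ are at most $\eta\mu/(2J)$. On this event, $\mu/2\le\hat\mu\le2\mu$, and $\tilde\nu$ belongs to
$$\mathcal C=\{\nu':|c_{gj}(\nu')-\hat c_{gj}|\le\eta\hat\mu\ \text{ for all }g\text{ and }0\le j\le m\}.$$
Also $\rho(\hat w)=r\bar x\le r\mu\le2r\hat\mu$. This step made no assumption on the system.

*Step 2: honesty.* Set
$$L=\inf_{\nu'\in\mathcal C}\int e^{-x}d\nu'-2r\hat\mu-2n^{-1/4},\qquad U=\sup_{\nu'\in\mathcal C}\int e^{-x}d\nu'+n^{-1/4}.$$
Report $[0,1]$ instead if $\mathcal C$ is empty or $2r\hat\mu>\delta$.

By (1), $0\le\int e^{-x}d\tilde\nu-F\le n^{-1/4}$. Theorem 3.1 with $\ell=2\sqrt n$ shows that the two bounds fail with total probability at most $C\eta^2+2e^{-2\sqrt n}$. For the finitely many $k$ at which this exceeds $\alpha$, or $\eta>1$, report $[0,1]$.

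*Step 3: convergence of the moments.* Along a sequence with profile $\nu$, we have $0\le x_i\le\lambda(Z_i)$. Lemma 3.2(a) gives $\max_i\mathbf E[\lambda(Z_i)-x_i]\to0$. The variables $\lambda^m$ are uniformly integrable, so also $\max_i\mathbf E[\lambda(Z_i)^j-x_i^j]\to0$ for $j\le m$.

The weak law of large numbers now gives $c_{gj}(\tilde\nu)\to c_{gj}(\nu)$ in probability. Consequently $\hat\mu=O_P(1)$ and $r\hat\mu=o_P(\delta)$. The moments of all members of $\mathcal C$ thus converge uniformly, in probability, to those of $\nu$.

*Step 4: continuity.* To finish (a), consider any sequence of laws whose moments $c_{gj}$, $j\le m$, converge to those of $\nu$. We must show that every limit point of their integrals of $e^{-x}$ lies in $[L_m(\nu),U_m(\nu)]$.

By tightness, pass to a weak limit $\nu'$. In each grade, $\nu'_g$ has the same moments as $\nu_g$ below order $m$, and its $m$th moment is no larger. It suffices to approximate $\nu'_g$ in total variation by measures that match the $m$th moment too.

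Suppose that moment is strictly smaller. Then $\nu'_g-\nu_g$ is nonzero and annihilates polynomials of degree less than $m$, so it has at least $m+1$ support points. The same is then true of the support of $\sigma=(1-u)\nu'_g+u\nu_g$, for $0<u<1$. Choose a bounded interval $B$ on which $1,x,\dots,x^m$ have a nonsingular Gram matrix under $\sigma$.

Let $c>0$ be the deficit in the $m$th moment of $\sigma$. For each $R>0$, there is a polynomial $f_R$ of degree at most $m$ with
$$\int_Bx^jf_R\,d\sigma=-cR^{j-m}\quad(j<m),\qquad\int_Bx^mf_R\,d\sigma=0 .$$
As $R\to\infty$, $f_R\to0$ uniformly on $B$. Add an atom of mass $cR^{-m}$ at $R$ to the measure $(1+f_RI_B)\sigma$. For large $R$, the result is nonnegative and has exactly the moments of $\nu_g$ through order $m$. Letting $R\to\infty$ and then $u\to0$ proves (a).

*Step 5: the converse.* Choose $\nu'$ matching the moments of $\nu$, with $\int e^{-x}d\nu'<L_m(\nu)+\zeta/2$. We may take $\nu'$ finitely supported. Indeed, by Richter's theorem (1957), the expectations of finitely many integrable functions can always be reproduced by a finitely supported law.

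Let $r'=(k-1)/(K-1)$. For $j\le m$, Taylor's theorem shows that $e^{-r'x}(r'x)^j/j!$ differs from a polynomial of degree at most $m$ in $x$ by at most $(r'x)^{m+1}$. The Poisson probability of exceeding $m$ obeys the same bound. The polynomial terms cancel in each grade, so
$$\mathrm{TV}(\Pi(\nu)^{\otimes k},\Pi(\nu')^{\otimes k})\le Ck\,(k/K)^{m+1}\int x^{m+1}d(\nu+\nu').$$
This tends to zero by (6).

For each $k$, apply Lemma 3.3 with $M$ sufficiently large and then $\Omega$ sufficiently large, taking $G(Z)=g$. Note that $(K-1)\beta_x\le x$, that $(K-1)\beta_x\to x$, and that $\varphi((1-\delta)\beta_x)\to e^{-x}$. We can therefore arrange the following:

- the populations $P(\nu,S)$ have profile $\nu$, for any choice of the sets $S$;
- eventually, every $P(\nu',S)$ has $p_K^\delta\le L_m(\nu)+\zeta$;
- $\mathrm{TV}(\mathrm{Mix}(\nu),\mathrm{Mix}(\nu'))\to0$.

By honesty, the event $L>L_m(\nu)+\zeta$ eventually has probability at most $\alpha$ under $\mathrm{Mix}(\nu')$. So it has probability at most $\alpha+o(1)$ under $\mathrm{Mix}(\nu)$, and hence under some $P(\nu,S)$.

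For $U$, choose $\nu'$ with $\int e^{-x}d\nu'>U_m(\nu)-\zeta/2$, and use the limit of $p_K$ in Lemma 3.3(a) in the same way. □

As an illustration, take $J=1$ and let $c_1,c_2>0$ be the first two moments of $\nu$. The classical moment bounds give the following intervals.

| Range | Best limiting interval |
|---|---|
| $k^{3/2}\ll K\ll k^2$ | $[\,e^{-c_1},\ 1\,]$ |
| $k^{4/3}\ll K\ll k^{3/2}$ | $[\,e^{-c_1},\ 1-(c_1^2/c_2)(1-e^{-c_2/c_1})\,]$ |

The converses in Theorems 4.4 and 4.5 are worst-case statements, the latter over systems with a given profile. A particular scoring rule may permit a shorter interval. The limit $K\asymp k^2$ in Theorem 4.3(a) holds for every system.
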